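# Hardness of Competitive Districting: A Short Divisibility-Based Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competitive districting seeks contiguous districts in which neither of two parties has a large lead. Swamy, King and Jacobson state that, on general graphs, minimizing the largest lead in votes is NP-complete for two districts and strongly NP-complete for three or more, with or without population balance. This paper proves the theorem by one short reduction from satisfiability. The constructed graph has two kinds of units, and the argument rests on one divisibility observation. The proof gives strong NP-completeness for every fixed number of districts $K\ge 2$ and every population tolerance, with no case analysis. It also avoids a gap in the original argument for strong NP-completeness.

## 1. Introduction

Political districting divides a region into contiguous districts of nearly equal population. A districting body may also want the districts to be *competitive*, so that a modest change in voter preferences can change the winner. The complexity of this task determines what can be expected from algorithms that draw such plans.

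Swamy et al. (2023) study this question through the *Aggregate Competitive Districting Problem* (ACDP), which minimizes the largest difference between the two parties' votes in a district. Their Theorem 1 states that ACDP on general graphs is NP-complete for $K=2$ districts and strongly NP-complete for $K\ge3$, with or without population balance.

This paper presents a simpler proof of that theorem. The only result it uses is the NP-completeness of satisfiability. Each of the $m$ clauses of a formula becomes a unit with one resident, and every other unit has $m$ residents. If each district's population is a multiple of $m$, the clause units cannot be separated. The district containing them must then connect them through literals, and these literals form a satisfying assignment. The hardness statement can also be deduced from earlier work on graph partitioning, so the contribution here is the proof.

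Section 2 reviews earlier proofs and credits the ideas drawn from them. Section 3 defines the problem and states the theorem and a corollary. Section 4 briefly treats the other numbered theorem of Swamy et al. (2023), and Section 5 concludes. Complete proofs appear in the e-companion.

## 2. Related Literature

Two lines of research bear on ACDP. Section 2.1 covers hardness results for competitive districts, and Section 2.2 covers partitions of a graph into connected parts of equal weight.

### 2.1. Competitiveness in Districting

Swamy et al. (2023) use complete graphs in which every resident votes for the same party. They give one reduction for $K=2$ and another for $K\ge3$, and they handle population balance by choosing a tolerance that every plan satisfies. Their device of using a single party is retained here.

Their second reduction starts from the problem of splitting a list of integers into *three sets* with bounded sums. This differs from the strongly NP-complete 3-PARTITION problem, which splits $3t$ integers into $t$ *triples* (Garey and Johnson 1979). The three-set problem can be solved in pseudo-polynomial time by tabulating the attainable pairs of sums of the first two sets. Hence, that reduction does not establish strong NP-hardness, although the stated theorem is true.

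Related models have also been studied. Stoica et al. (2019) prove NP-completeness of minimizing the margin of victory over two connected districts, in a model that restricts the districts to which each voter may move. Chuang et al. (2024) prove that it is NP-hard to draw balanced districts whose vote-shares lie in a prescribed band around one half.

### 2.2. Balanced Connected Partitions

With a single party, ACDP contains the problem of partitioning a graph into $K$ connected parts of equal weight. Dyer and Frieze (1985) prove this problem NP-hard for each fixed $K\ge2$, even on unweighted bipartite graphs, by a reduction from three-dimensional matching. Their result implies the hardness asserted for ACDP, but it contains all of the difficulty and is not used here. Wallisch et al. (2026) extend the hardness for fixed $K$ to planar graphs.

Two short proofs are closest to the present one.

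- Chataigner et al. (2007) reduce from a restricted form of exact cover by 3-sets. They attach two specially weighted hub vertices to an incidence graph to settle $K=2$, and reach larger $K$ in a further step.
- Davari et al. (2026, Theorem 3) reduce from 3-SAT. Besides literal and clause vertices, they use one vertex per variable, two hubs, and pendant sets of three sizes. Successive counting arguments separate the hubs and then locate the variable, literal and clause vertices. For $K>2$, they append $K-2$ paths.

These proofs reach graph classes that the present proof does not. For the theorem on general graphs, however, the hubs, the variable vertices, the successive estimates and the extension from $K=2$ are all unnecessary. One divisibility step replaces them.

The remaining ingredients are standard. Forcing one literal per variable with a tight budget is familiar from the reduction of 3-SAT to vertex cover (Garey and Johnson 1979). Completing one side of an incidence graph to a clique is a usual route to hardness on split graphs (e.g., Bertossi 1984). Divisibility is also a common tool in reductions. No earlier proof that combines these ingredients as below is known to the author.

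## 3. Competitive Districting

Section 3.1 fixes the notation. Sections 3.2 and 3.3 state the results for absolute and relative margins, respectively.

### 3.1. The Districting Problem

Let $G=(V,E)$ be a graph whose vertices are called *units*. Unit $i$ has $p_i$ residents, of whom $p_i^A$ vote for party $A$ and $p_i^B$ vote for party $B$. These are non-negative integers with $p_i^A+p_i^B\le p_i$. For $D\subseteq V$, let $P(D)$, $P^A(D)$ and $P^B(D)$ denote the corresponding sums over $D$.

A *district plan* is a partition of $V$ into $K$ nonempty districts $D_1,\dots,D_K$, each inducing a connected subgraph. Given a rational tolerance $\tau\ge0$, *population balance* requires

$$(1-\tau)\frac{P(V)}{K}\le P(D_k)\le(1+\tau)\frac{P(V)}{K}\qquad\forall\,k\in[K].\tag{1}$$

A plan is *feasible* if it satisfies (1) whenever population balance is imposed.

### 3.2. Aggregate Competitive Districting Problem

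Given a target $W\ge0$, the decision version of ACDP asks for a feasible plan such that

$$|P^A(D_k)-P^B(D_k)|\le W\qquad\forall\,k\in[K].\tag{2}$$

The problem is *strongly* NP-complete if it is in NP and remains NP-hard when all numbers in the input are bounded by a polynomial in $|V|$.

**Theorem 1.** *For every fixed $K\ge2$ and $\tau\ge0$, the decision version of ACDP on general graphs is strongly NP-complete, whether or not (1) is imposed.*

The proof is given in Section EC.1. The theorem contains Theorem 1 of Swamy et al. (2023), and it adds strong NP-completeness for $K=2$ and hardness for each individual tolerance, including $\tau=0$. The same proof applies when $K$ and $\tau$ are part of the input.

### 3.3. Competitive Districting Problem

The *Competitive Districting Problem* (Competitive-DP) minimizes the largest relative margin,

$$\max_{k\in[K]}\frac{|P^A(D_k)-P^B(D_k)|}{P^A(D_k)+P^B(D_k)}.$$

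Swamy et al. (2023) leave its complexity unresolved, and Chuang et al. (2024) prove hardness for the corresponding vote-band requirement. Adding $K$ units to the construction for Theorem 1 gives the following form of hardness.

**Corollary 1.** *Fix $K\ge2$ and $\tau\ge0$. On general graphs, with or without (1), it is strongly NP-complete to decide whether some feasible plan has a tie in every district, even among instances that have a feasible plan. Hence, Competitive-DP is strongly NP-hard. Unless $\mathrm P=\mathrm{NP}$, neither it nor ACDP can be approximated within any finite factor in polynomial time.*

The proof is given in Section EC.2.

## 4. Maximal Matchings

The other numbered theorem of Swamy et al. (2023) concerns the matchings used to coarsen a graph. It is independent of Theorem 1 and is included for completeness.

**Theorem 2** (Swamy et al. 2023). *Let $G$ have at least one edge and positive unit populations. Give each edge $(i,j)$ the weight $p_i+p_j$, and let $\rho$ be the largest ratio between the populations of adjacent units. Let $u'$ be the largest edge weight in a maximal matching $M$, and let $u^*$ be the minimum of this quantity over all maximal matchings. Then $u'/\rho\le u^*\le u'$.*

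The proof in Section EC.3 keeps the original idea of comparing two edges with a common endpoint, but needs neither cases nor a contradiction.

## 5. Conclusions

This paper derives the strong NP-completeness of ACDP on general graphs directly from satisfiability. One construction serves every $K\ge2$ and every population tolerance. The construction contains a large clique, so it says nothing about planar graphs, which are the usual inputs in practice. A comparably short proof for the planar case would be of interest.

## References

Bertossi AA (1984) Dominating sets for split and bipartite graphs. *Information Processing Letters* 19(1):37–40.

Chataigner F, Salgado LRB, Wakabayashi Y (2007) Approximation and inapproximability results on balanced connected partitions of graphs. *Discrete Mathematics and Theoretical Computer Science* 9(1):177–192.

Chuang G, Hanguir O, Stein C (2024) Drawing competitive districts in redistricting. *5th Symposium on Foundations of Responsible Computing*, LIPIcs 295, 7:1–7:22.

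Cook SA (1971) The complexity of theorem-proving procedures. *Proceedings of the Third Annual ACM Symposium on Theory of Computing*, 151–158.

Davari M, Moura PFS, Yaman H (2026) Balanced spanning forests of graphs: Hardness and solving methods. arXiv:2504.02421, version of October 2026.

Dyer ME, Frieze AM (1985) On the complexity of partitioning graphs into connected subgraphs. *Discrete Applied Mathematics* 10(2):139–153.

Garey MR, Johnson DS (1979) *Computers and Intractability: A Guide to the Theory of NP-Completeness* (W. H. Freeman).

Stoica AA, Chakraborty A, Dey P, Gummadi KP (2019) Minimizing margin of victory for fair political and educational districting. arXiv:1909.05583.

Swamy R, King DM, Jacobson SH (2023) Multiobjective optimization for politically fair districting: A scalable multilevel approach. *Operations Research* 71(2):536–562.

Wallisch C, Benigni A, Hartmann C, Kellerhals L (2026) Approximability of electrical distribution network reconfiguration for general graphs. arXiv:2607.07600.

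# E-Companion

## EC.1. Proof for Theorem 1

**Theorem 1.** *For every fixed $K\ge2$ and $\tau\ge0$, the decision version of ACDP on general graphs is strongly NP-complete, whether or not (1) is imposed.*

*Proof of Theorem 1.* Connectivity, (1) and (2) can be checked in polynomial time, so ACDP is in NP. The reduction is from SAT, the NP-complete problem of deciding whether a formula in conjunctive normal form is satisfiable (Cook 1971).

**Construction.** Take a formula with variables $x_1,\dots,x_n$, where $n\ge1$, and with no empty clause. Add the $n$ clauses $x_i\vee\bar x_i$, which do not affect satisfiability, and let $m$ be the resulting number of clauses. The graph consists of:

- a clique of $K(n+1)-1$ units with $m$ residents each, in which $2n$ units are labeled by the literals (this is possible since $K\ge2$);
- one unit with a single resident for each clause, adjacent exactly to the literals of that clause.

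Every resident votes for $A$, and $W=m(n+1)$. The construction takes polynomial time, and all populations and $W$ are at most $|V|^2$.

The total population is $KW$, and each district's margin equals its population. Hence, a plan satisfies (2) if and only if every district has exactly $W$ residents. Such a plan also satisfies (1) for every $\tau\ge0$. It remains to show that such a plan exists if and only if the formula is satisfiable.

**From an assignment to a plan.** Given a satisfying assignment, form one district from the $n$ true literals and the $m$ clause units. It is connected, since the true literals form a clique and each clause is adjacent to one of them. Divide the other $(K-1)(n+1)$ clique units into $K-1$ districts of $n+1$ units each. All $K$ districts are connected and have $W$ residents.

**From a plan to an assignment.** Suppose that every district has $W$ residents, and let $D$ be a district containing a clause unit. Since $m$ divides both $W$ and the population of each clique unit, it divides the number of clause units in $D$. Thus, $D$ contains all $m$ clause units, and therefore exactly $n$ clique units.

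Since $D$ is connected and has more than one unit, each clause has one of its literals in $D$. Applied to the $n$ clauses $x_i\vee\bar x_i$, this shows that the $n$ clique units of $D$ consist of exactly one literal per variable. Setting these literals to true satisfies every clause. $\square$

**Example EC.1.** Let $K=2$, and consider $(x_1\vee x_2)\wedge(\bar x_1\vee x_2)$. After the two clauses $x_i\vee\bar x_i$ are added, $m=4$ and $W=12$. The clique has five units with four residents each. One district contains $x_1$, $x_2$ and the four clause units. The other contains $\bar x_1$, $\bar x_2$ and the unlabeled unit.

## EC.2. Proof for Corollary 1

*Proof of Corollary 1.* Membership in NP is checked as before. Add $K$ new units to the clique of Section EC.1, each with $W$ residents who all vote for $B$. The total population is now $2KW$.

If the formula is satisfiable, add one new unit to each district of the plan built in Section EC.1. Every district is then connected and tied, with $2W$ residents, so (1) holds.

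Conversely, suppose that every district is tied. Since every unit has voters, each district must contain a new unit, and hence exactly one. Each district therefore has exactly $W$ voters for $A$. The last two paragraphs of the proof of Theorem 1, applied to the $A$ voters and the original clique units, give a satisfying assignment.

A feasible plan exists for every formula. Form one district from the clause units, all literals and one unlabeled original unit. Form a second from two new units. Each of the other $K-2$ districts receives one new unit and $n+1$ unlabeled original units. This uses every unit, and all districts are connected and have $2W$ residents.

Finally, each of the two objectives is zero exactly when all districts are tied. An algorithm with a finite approximation factor must return a plan of value zero whenever one exists, and would therefore decide SAT. $\square$

## EC.3. Proof for Theorem 2

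*Proof of Theorem 2.* The inequality $u^*\le u'$ holds by definition. Let $(i,j)$ be a heaviest edge of $M$, and let $M^*$ be a maximal matching attaining $u^*$. By maximality, $M^*$ covers $i$ or $j$. Assume that it contains an edge $(i,k)$, where $k=j$ is allowed. Adding $p_i\le\rho\,p_k$ and $p_j\le\rho\,p_i$ gives

$$u'=p_i+p_j\le\rho\,(p_k+p_i)\le\rho\,u^*.\qquad\square$$
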